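\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Nor}{\mathsf N}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\begin{document}
\title{The Price of Transmitted Correlation on the Bosonic Arbitrarily Varying Channel with Homodyne Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A jammer that can imitate the sender blocks reliable communication. N\"otzel and Seitz proposed to defeat such a jammer by sending halves of correlated states through the jammed channel itself. We determine what this method achieves and what it costs. As in their model, the signals meet at a $50:50$ beam-splitter, the receiver uses homodyne detection, and each transmitted mode has a displaced thermal marginal of mean photon number at most $E$. The jammer sees neither the message nor the sender's measurement results, and sends a product of states of mean photon number at most $P$ each. Its alphabet contains all such displaced thermal states and may contain non-Gaussian states. For all $E,P>0$ we prove that correlated codes attain the common randomness-assisted capacity, for which we give a single-letter formula. For $P\geq E$, the number of correlated pulses needed for a small error $\epsilon$ is $\Theta(\ln(1/\epsilon))$, for one bit as well as for long codes of any positive rate below capacity. For fixed $E$ and $P\to\infty$ the prefactor is $e^{(\theta+o(1))P}$. The exact exponent is $\theta=1/E$ for classical light, $\theta=\frac12(\frac1E+\frac1{E+1})$ for Gaussian states and measurements, and $\theta=\ln(1+1/E)$ for arbitrary sources.
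\end{abstract}

\section{Introduction}
The theory of communication under jamming goes back to the Arbitrarily Varying Channel (AVC) of Blackwell, Breiman and Thomasian \cite{bbt}. For finite alphabets without constraints, Ahlswede \cite{elimination} proved that the capacity $C$ of deterministic codes is either zero or equal to the capacity $\bar C$ of codes with common randomness. The first case occurs exactly when the channel is \emph{symmetrizable}, that is, when the jammer can pose as a second sender \cite{ericson,cn88}. On the classical Gaussian AVC it occurs as soon as the jammer is as strong as the sender \cite{cn91}.

Very little is needed to break the symmetry. A correlated source outside the reach of the jammer is enough \cite{ahlswedeCai,boche13}, and the required amount of common randomness has been studied in \cite{bbj}. For bosonic channels with general quantum receivers, coding theorems were obtained in \cite{ns25,sn26}. Both assume that randomness has been shared in advance.

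N\"otzel and Seitz \cite{ns} suggested that the sender distribute the correlation during the attack. Their sender prepares a bipartite state, measures one half and transmits the other. The transmitted half is a displaced thermal state of energy at most $E$, and the jammer uses displaced thermal states of energy at most $P$. With $C_Q$ the capacity of such \emph{correlated codes}, their Theorem~1 says that $C=0$ for $P\geq E$, that $C>0$ for $E>P$,\footnote{The condition is printed there as $E<P$, but the proof treats $E>P$.} and that $\bar C$ and $C_Q$ are always positive. It does not determine any of the positive capacities. A follow-up \cite{ns2} obtains the common randomness-assisted capacity with about $\log n$ correlated pulses in a block of length $n$. It concerns a restricted model in which sender and jammer use the same three states and the receiver keeps only signs.

This leaves the following question: \emph{Which rates does transmitted correlation achieve against a jammer of arbitrary strength, how many correlated pulses does it take, and does quantum light do better than classical light?}

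We answer the three parts within the model of \cite{ns}, and also when arbitrary single-mode states of energy at most $P$ are added to the jammer's alphabet. First, $C_Q=\bar C$ for all $E,P>0$, with a single-letter formula and a strong converse, and the same formula gives $C$ when $E>P$. Second, for $P\geq E$ the number of correlated pulses needed for a small error $\epsilon$ is of order $\ln(1/\epsilon)$ and does not grow with the blocklength. Third, this number grows exponentially in $P$, and we find the exact exponent. Classical and quantum sources reach the same capacity, but their exponents differ. The Two-Mode Squeezed Vacuum (TMSV) saves a factor exponential in $P$ over all classical light. It has the best exponent among Gaussian sources, and a non-Gaussian source saves a further exponential factor.

Our codes rely on rare measurement results which tell the sender that a pulse has a mean amplitude beyond the reach of the jammer. The sender describes these results with a list code, and the receiver uses them to authenticate one entry of the list. Pruning a list by authentication is an idea of Langberg \cite{langberg}, who uses a preshared key (see also \cite{sg}). Bounded lists for the Gaussian AVC appear in \cite{hk}. The step from a short key to full rate is Ahlswede's elimination technique \cite{elimination}. Our lower bounds are an approximate form of the symmetrization attack \cite{ericson,cn91}. To handle all sources at once, we let the jammer sample from a photon-number truncation of the quadrature operator. We analyze this attack by moment comparison, a known method for approximating Gaussian mixtures \cite{wuYang,maWuYang}.

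\section{System Model and Result}
\paragraph{System Model}
Logarithms are natural, $\Nor(a,v)$ is the normal law with mean $a$ and variance $v$, and $\TV\in[0,1]$ is the total variation distance. For a single-mode state $\sigma$, let $\mu_\sigma$ be the law of the quadrature $\hat x=(\hat a+\hat a^\dagger)/\sqrt2$. It always has a density. For the displaced thermal state $S_N(\alpha)$ it is $\Nor(\sqrt2\,\Re\alpha,N+\frac12)$. Given $E,P>0$, we set
\begin{align}
\mathcal S=\{S_N(\alpha):N+|\alpha|^2\leq E\},\qquad A=\sqrt{2E},\qquad B=\sqrt{2P}.
\end{align}
The alphabet of the jammer is any set $\mathcal J$ of single-mode states with
\begin{align}\label{eq:J}
\{S_N(\beta):N+|\beta|^2\leq P\}\ \subset\ \mathcal J\ \subset\ \{\sigma:\Tr(\sigma\hat a^\dagger\hat a)\leq P\}.
\end{align}
The smallest choice is that of \cite{ns}. The two modes are mixed at a $50:50$ beam-splitter, and the receiver measures $\hat x$ on one output. After multiplication by $\sqrt2$, the result is
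\begin{align}
Y=X+J,
\end{align}
where $X$ and $J$ are independent and follow the quadrature laws of the states of sender and jammer. Since $|\Tr(\sigma\hat a)|^2\leq\Tr(\sigma\hat a^\dagger\hat a)$ and $\hat x^2\leq2\hat a^\dagger\hat a+1$, we always have
\begin{align}\label{eq:moments}
|\EE J|\leq B,\qquad \EE J^2\leq2P+1.
\end{align}

\begin{definition}[Sources]
A \emph{source} is a state $\rho_{SR}$ with $\rho_R\in\mathcal S$, together with a measurement on $S$. In one use of the source, called a \emph{correlated pulse}, the sender transmits $R$, measures $S$ and obtains a result $U$. If $U$ has law $\pi$ and $\rho_u$ is the state of $R$ given $U=u$, then $\int\rho_u\,\pi(du)=\rho_R$, and $(U,X)$ has law $\pi(du)\mu_{\rho_u}(dx)$. A \emph{plain pulse} is a state from $\mathcal S$, with a constant result $U$.
\end{definition}

\begin{definition}[Codes]
A \emph{correlated code} of length $n$ with $M$ messages selects each pulse, plain or correlated, as a measurable function of the message and the earlier results. It has disjoint decoding sets $D_1,\ldots,D_M\subset\mathbb R^n$, and its error is
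\begin{align}\label{eq:err}
\err=\sup_{\sigma^n\in\mathcal J^n}\frac1M\sum_{m=1}^M\PP(Y^n\notin D_m\mid m,\ \sigma_1\otimes\dots\otimes\sigma_n).
\end{align}
A \emph{deterministic code} uses plain pulses only. A \emph{common randomness-assisted code} consists of $\Gamma$ deterministic codes, indexed by a uniform key $\gamma$, and the average over $\gamma$ is taken inside the supremum in \eqref{eq:err}. The capacities $C_Q$, $C$ and $\bar C$ of these three types are the suprema of $\liminf\frac1n\ln M_n$ over sequences of codes with $\err\to0$.
\end{definition}

\begin{definition}[Cost]
Let $\mathcal A$ be a class of sources. A \emph{$(k,\mathcal A)$-code} is a correlated code that uses at most $k$ correlated pulses in every run, all from $\mathcal A$. Let $K^{\mathrm{bit}}_{\mathcal A}(\epsilon)$ be the least $k$ for which some $(k,\mathcal A)$-code, of any length, has $M\geq2$ and $\err\leq\epsilon$. Let $K^{\mathrm{cap}}_{\mathcal A}(\epsilon)$ be the least $k$ such that, for every $R<\bar C$ and all sufficiently large $n$, some $(k,\mathcal A)$-code of length $n$ has $M\geq e^{nR}$ and $\err\leq\epsilon$.
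\end{definition}

A thermal state that is split at a beam-splitter has the form
\begin{align}\label{eq:split}
\rho^{(g)}_{SR}=\frac1{\pi E}\int e^{-|\zeta|^2/E}\,\proj{g\zeta}\otimes\proj{\zeta}\,d^2\zeta,\qquad g>0,
\end{align}
where $|\zeta\rangle$ is a coherent state. We compare four classes of sources.
\begin{itemize}
\item $\mathcal Q_{\mathrm{split}}$ contains only $\rho^{(1)}_{SR}$, with a measurement of $\hat x$. This is the classical source proposed in \cite{ns}.
\item $\mathcal Q_{\mathrm{cl}}$ (classical light) contains the sources $\rho_{SR}=\int\sigma_\zeta\otimes\proj\zeta\,\varpi(d\zeta)$, with a probability measure $\varpi$, any states $\sigma_\zeta$ and any measurement.
\item $\mathcal Q_{\mathrm G}$ contains the sources with a Gaussian state and a Gaussian measurement. An example is the TMSV with homodyne detection.
\item $\mathcal Q$ contains all sources.
\end{itemize}

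Finally, let $\mathcal V$ be the weak closure of the convex hull of $\{\mu_\sigma:\sigma\in\mathcal J\}$. Its members have second moment at most $2P+1$, so it is weakly compact. For $s\in\mathcal S$ and $\nu\in\mathcal V$, let $w_\nu(\cdot|s)$ be the density of $\mu_s*\nu$. For a finitely supported distribution $p$ on $\mathcal S$, let $I(p,\nu)$ be the mutual information of the channel $w_\nu$ with input $p$. We set
\begin{align}
C_*=\sup_p\,\min_{\nu\in\mathcal V}I(p,\nu).
\end{align}

\begin{theorem}\label{thm:main}
Let $E,P>0$ and let $\mathcal J$ satisfy \eqref{eq:J}.
\begin{enumerate}
\item\label{p:bar} We have $\bar C=C_*$, and
\begin{align}\label{eq:bounds}
\frac{E}{2(E+P+1)}\leq C_*\leq\frac12\ln\Big(1+\frac{2E}{P+1}\Big).
\end{align}
At rates above $C_*$, the error of all three types of codes tends to one.
\item\label{p:det} If $E>P$ then $C=C_*$. If $P\geq E$ then $C=0$.
\item\label{p:cq} We have $C_Q=C_*$.
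\item\label{p:log} Let $P\geq E$ and let $\mathcal A$ be one of the four classes. There are $\kappa_\pm\in(0,\infty)$, depending only on $E$, $P$ and $\mathcal A$, such that for all $0<\epsilon\leq\frac18$
\begin{align}\label{eq:cost}
\kappa_-\ln\frac1\epsilon\ \leq\ K^{\mathrm{bit}}_{\mathcal A}(\epsilon)\ \leq\ K^{\mathrm{cap}}_{\mathcal A}(\epsilon)\ \leq\ \kappa_+\ln\frac1\epsilon.
\end{align}
\item\label{p:exp} These constants can be chosen such that, for fixed $E$ and $P\to\infty$, both $\ln\kappa_-$ and $\ln\kappa_+$ equal $\theta P$ up to the following remainder:
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|cccc}
$\mathcal A$&$\mathcal Q_{\mathrm{split}}$&$\mathcal Q_{\mathrm{cl}}$&$\mathcal Q_{\mathrm G}$&$\mathcal Q$\\\hline
$\theta$&$\frac{2E+1}{2E^2}$&$\frac1E$&$\frac{2E+1}{2E(E+1)}$&$\ln\big(1+\frac1E\big)$\\
remainder&$O(\ln P)$&$O(\ln P)$&$O(\ln P)$&$O(\sqrt P)$
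\end{tabular}
\end{center}
The exponent of $\mathcal Q_{\mathrm G}$ is attained by the TMSV.
\end{enumerate}
\end{theorem}

\begin{remark}
The four exponents are strictly decreasing. For the last step, note that $\frac12(\frac1E+\frac1{E+1})>\int_E^{E+1}\frac{dt}t$ by convexity. All our codes measure $S$ by homodyne detection, so the theorem also holds if the sender is restricted to this measurement, as in \cite{ns}. Our optimal source for $\mathcal Q$ is separable. Its advantage comes from the non-classical states $\rho_u$ and does not require entanglement.
\end{remark}

\begin{remark}
As in \cite{ns}, the energy limit of the sender applies to $\rho_R$ and not to the states $\rho_u$, while the jammer obeys its limit in every pulse. This asymmetry is essential. A jammer with $P\geq E$ that could itself use sources and react to their results would imitate the sender exactly. Property \eqref{p:exp} shows how costly it is to exploit the asymmetry: every correlated code that carries one bit with error at most $\frac18$ has length at least $(1+1/E)^{P-O(\sqrt P)}$.
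\end{remark}

\begin{remark}
The argument for $C_Q>0$ in \cite{ns} reduces the receiver's data to products of the signs of two homodyne results. For fixed $E$ and large $P$, the states $|\pm\sqrt P\rangle$ can force such a product to either value with probability above $\frac12$, whichever bit is sent. For each input bit some mixed attack then makes the output uniform, so this binary channel is symmetrizable. That argument therefore does not cover strong jammers. Its conclusion is true by property \eqref{p:cq}, whose proof uses no result of \cite{ns}.
\end{remark}

\begin{proof}[Proof of property \eqref{p:bar}]
We use random coding and elimination \cite{bbt,elimination} for the direct part, and a change of measure for the converse.

\paragraph{Achievability}
Let $0<R<C_*$, and take $p$, $\delta$ and $(d_s)$ from Lemma \ref{lem:saddle}(a). Draw $M=\lceil e^{nR}\rceil$ codewords $s^n(m)$ with independent letters of law $p$. Decode to $m$ if it is the only message with
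\begin{align}
\sum_{i=1}^nd_{s_i(m)}(Y_i)>n(R+\delta).
\end{align}
Fix $\sigma^n$. For the transmitted word, the summands are independent and bounded, with means at least $R+2\delta$. By Hoeffding's inequality it fails the test with exponentially small probability. For any other word, the exponential of the sum has mean at most one, so it passes with probability at most $e^{-n(R+\delta)}$. Hence the expected error is at most some $\epsilon_n\to0$ which does not depend on $\sigma^n$.

The decoder sees $Y_i$ only through the vector $(d_s(Y_i))_s$, which takes finitely many values. Thus $\sigma_i$ enters only through a stochastic matrix of fixed size. Choose $\mathcal J_n\subset\mathcal J$ of size $n^{O(1)}$ whose matrices approximate all the others, row by row, within $n^{-2}$ in total variation. Replacing $\sigma^n$ by its approximation changes the error of any of our codes by at most $1/n$. Now draw $n^2$ independent codebooks. For a fixed sequence in $\mathcal J_n^n$, their average error exceeds $\epsilon_n+n^{-1/4}$ with probability at most $\exp(-2n^{3/2})$. There are only $n^{O(n)}$ such sequences. Consequently,
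\begin{align}\label{eq:keys}
\text{every $R<C_*$ is achieved by common randomness-assisted codes with $\Gamma=n^2$.}
\end{align}

\paragraph{Converse}
Take $\nu_*$ and $g_0$ from Lemma \ref{lem:saddle}(b), and write $w=w_{\nu_*}$. Given $R'>C_*$, choose $t\in(0,1)$ with $C_*-\ln(1-t)<R'$ and put
\begin{align}
g(y)=(1-t)g_0(y)+\frac t{\pi(1+y^2)},\qquad z_s(y)=\ln\frac{w(y|s)}{g(y)}.
\end{align}
Under $w(\cdot|s)$, the mean of $z_s$ is at most $C_*-\ln(1-t)$. Since $w\leq1$, we have $z_s(y)\leq\ln(\pi(1+y^2)/t)$. Since $\int g\leq1$, we have $\PP(z_s<-r)\leq e^{-r}$. As $\EE Y^2$ is bounded, the second moment of $z_s$ is bounded uniformly in $s$.

Consider a correlated code and a message $m$, and let the $J_i$ be independent with law $\nu_*$. The marginal $s_i\in\mathcal S$ of the $i$th pulse is a function of $(m,U^{i-1})$. Given the past, $Y_i$ has density $w(\cdot|s_i)$. The law of $(Y^n,U^n)$ therefore has the form
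\begin{align}\label{eq:factor}
\prod_{i=1}^nw(y_i|s_i)\,dy_i\;\pi_i(du_i|y_i,u^{i-1},m).
\end{align}
Chebyshev's inequality for martingales gives $\PP(\sum_iz_{s_i}(Y_i)>nR')=O(1/n)$, uniformly over codes and messages. Replacing each $w$ in \eqref{eq:factor} by $g$ gives a measure with $y^n$-marginal $g^{\otimes n}$. The density of \eqref{eq:factor} with respect to this measure is $\exp\sum_iz_{s_i}(y_i)$. Hence
\begin{align}\label{eq:strong}
\frac1M\sum_m\PP(Y^n\in D_m|m)\leq O(1/n)+\frac{e^{nR'}}M\sum_m\int_{D_m}g^{\otimes n}\leq O(1/n)+\frac{e^{nR'}}M.
\end{align}
Averaging over the key gives the same bound for common randomness-assisted codes.

For independent noise of any law $\nu$, the left side of \eqref{eq:strong} is the integral of $j^n\mapsto\frac1M\sum_m\PP(X^n+j^n\in D_m|m)$ against $\nu^{\otimes n}$. This function is bounded, and it is continuous because $X^n$ has a density. The integral is at least $1-\err$ when $\nu$ is a finite mixture of laws $\mu_\sigma$ with $\sigma\in\mathcal J$. By weak continuity the same holds for $\nu_*$. So $\err\to1$ at every rate above $C_*$.

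\paragraph{Explicit Bounds}
Send $|c\sqrt E\rangle$ with a uniform sign $c$. For every $\nu\in\mathcal V$, the inequalities of Pinsker and Cauchy--Schwarz give
\begin{align}
I(c;Y)\geq\tfrac12\EE\big[\EE[c|Y]^2\big]\geq\frac{(\EE[cY])^2}{2\EE Y^2}\geq\frac E{2E+2P+3/2}.
\end{align}
For the upper bound take $\nu=\Nor(0,P+\frac12)$. Then $\EE Y^2\leq2E+P+1$, and given $s$ the output is normal with variance at least $P+1$. The maximum entropy property of the normal law gives \eqref{eq:bounds}.
\end{proof}

\begin{proof}[Proof of property \eqref{p:det}]
For $P\geq E$ we recall the argument of \cite{cn91,ns}. The jammer sends the codeword of a uniformly chosen message $m'$. The pairs $(m,m')$ and $(m',m)$ lead to the same output law, so $\err\geq\frac{M-1}{2M}\geq\frac14$ whenever $M\geq2$.

Let $E>P$. To send a bit $c\in\{\pm1\}$, repeat $|c\sqrt E\rangle$ exactly $\lceil\sqrt n\rceil$ times and decode by the sign of the sum. By \eqref{eq:moments}, each $cY_i$ has mean at least $A-B>0$ and bounded variance. The error per bit is thus $O(n^{-1/2})$. So a value $\gamma\in\{1,\dots,n^2\}$ can be sent with vanishing error in $o(n)$ pulses. We make $\gamma$ part of the message and continue with the $\gamma$th code from \eqref{eq:keys}. The total error is at most the sum of the two errors. Hence $C\geq C_*$, and the converse was shown above.
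\end{proof}

\begin{proof}[Proof of property \eqref{p:cq}]
Again it suffices to transmit a uniform $\gamma\in\{1,\dots,n^2\}$ in $o(n)$ pulses.

\paragraph{Heralds}
Let $f,\Delta\in(0,1]$. An \emph{$(f,\Delta)$-herald} is a source with $\rho_R=S_E(0)$, together with a function $T\in\{-1,0,1\}$ of its result, such that
\begin{align}\label{eq:herald}
\PP(T=1)=\PP(T=-1)=f/2,\qquad\EE[TX\mid T\neq0]\geq B+\Delta.
\end{align}
We put $H=4P+2+2\max\{\EE X^2,\EE[X^2|T\neq0]\}$. By \eqref{eq:moments}, $H$ bounds $\EE Y^2$ and $\EE[Y^2|T\neq0]$ for every state of the jammer. Also $H\geq(B+1)^2$.

Every centered Gaussian source with $\rho_R=S_E(0)$ in which $U$ and $X$ are correlated gives a herald. Write $X=G+W$, where $G=\EE[X|U]$ has law $\Nor(0,v)$ with $v>0$, and $W$ is centered and independent of $U$. Put $\Delta=1/(B+1)$. Let $T=\mathrm{sgn}(G)$ if $|G|>B+\Delta$, and $T=0$ otherwise. Then \eqref{eq:herald} holds with
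\begin{align}\label{eq:gaussherald}
f=\PP(|G|>B+\Delta)>0.
\end{align}

\paragraph{Encoding}
Fix a herald and a number $k$, and let $n\to\infty$. The sender uses the herald $k$ times and obtains $T^k$. The receiver obtains $Y^k$. A \emph{label} is a pair in $\{-1,0,1\}^k\times\{1,\dots,n^2\}$, and the true label is $(T^k,\gamma)$. Let $\ell=\lceil\sqrt n\rceil$ and $\eta=\min\{\frac18,\frac E{128P}\}$. Assign to each label a word in $\{\pm1\}^\ell$, such that the words of distinct labels satisfy $|\langle\mathbf c,\mathbf c'\rangle|\leq\eta\ell$. For large $n$ a random assignment has this property with high probability, by Hoeffding's inequality. We identify labels with their words. The sender transmits the true word $\mathbf c$ with the plain pulses $|c_i\sqrt E\rangle$, and the receiver obtains $Y'_1,\dots,Y'_\ell$.

Both decoding steps use the map $\varphi_\omega(y)=\max\{-\omega,\min\{y,\omega\}\}$, which satisfies
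\begin{align}\label{eq:clip}
|y-\varphi_\omega(y)|\leq\frac{y^2}{4\omega}.
\end{align}
From now on the jamming sequence is fixed. All estimates are uniform in it.

\paragraph{List Decoding}
Given $\mathbf c$, the $Y'_i$ are independent and have bounded second moments. Their means are $Ac_i+b_i$, where $|b_i|\leq B$ and $\mathbf b$ depends only on the jamming sequence. By \eqref{eq:clip} there is $\omega'=\omega'(E,P)$ such that applying $\varphi_{\omega'}$ changes each mean by at most $A/8$. The receiver lists all words $\mathbf c'$ with
\begin{align}
\Lambda(\mathbf c'):=\frac1\ell\sum_{i=1}^\ell c_i'\,\varphi_{\omega'}(Y_i')>\frac A2.
\end{align}
By Hoeffding's inequality and a union bound over the $3^kn^2$ words, with probability $1-o(1)$ we have
\begin{align}\label{eq:good}
\Big|\Lambda(\mathbf c')-\frac{A\langle\mathbf c',\mathbf c\rangle+\langle\mathbf c',\mathbf b\rangle}\ell\Big|\leq\frac A4\qquad\text{for all words }\mathbf c'.
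\end{align}
Let $\mathcal F$ be the set of words with $|\langle\mathbf c',\mathbf b\rangle|\geq A\ell/8$. This set is not random. Under \eqref{eq:good}, a false word outside $\mathcal F$ has $\Lambda\leq A/2$. The true word has $\Lambda\geq5A/8$ unless it lies in $\mathcal F$.

We bound $|\mathcal F|$ as in the Johnson bound. With $\mathbf v=\sum_{\mathbf c'\in\mathcal F}\mathrm{sgn}(\langle\mathbf c',\mathbf b\rangle)\,\mathbf c'$,
\begin{align}
\frac{|\mathcal F|^2A^2\ell^2}{64}\leq\langle\mathbf v,\mathbf b\rangle^2\leq B^2\ell^2\big(|\mathcal F|+\eta|\mathcal F|^2\big).
\end{align}
Since $\eta B^2\leq A^2/128$, this gives $|\mathcal F|\leq128P/E$. As $\gamma$ is uniform, the true word lies in $\mathcal F$ with probability at most $|\mathcal F|/n^2$. So with probability $1-o(1)$ the list contains the true label, and all its other entries belong to $\mathcal F$.

\paragraph{Authentication}
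Put $\omega=H/\Delta$ and $\tau=B+\Delta/2$. For $t^k\in\{-1,0,1\}^k$ let
\begin{align}
Z(t^k)=\sum_{i:\,t_i\neq0}\big(t_i\varphi_\omega(Y_i)-\tau\big).
\end{align}
A label $(t^k,\gamma')$ is \emph{accepted} if $Z(t^k)>kf\Delta/16$. If exactly one listed label is accepted, the receiver outputs its second component.

Consider a summand $\xi$ of $Z(T^k)$, conditioned on $T_i\neq0$. The sign $T_i$ is uniform and independent of $J_i$, so $\EE[T_iY_i|T_i\neq0]\geq B+\Delta$. By \eqref{eq:clip}, clipping changes this mean by at most $\Delta/4$. Hence $\EE\xi\geq\Delta/4$. Next consider a summand $\xi'$ of $Z(t^k)$ for a fixed $t^k$. Here $\EE[t_iY_i]\leq B$ because $\EE X_i=0$, and so $\EE\xi'\leq-\Delta/4$.

Both variables have modulus at most $2H/\Delta$ and second moment at most $2H+2\tau^2\leq4H$. Let $\lambda=\Delta/(32H)$. From $e^r\leq1+r+r^2$ for $|r|\leq1$ we get
\begin{align}
\max\{\EE e^{-\lambda\xi},\EE e^{\lambda\xi'}\}\leq1-\lambda\Delta/4+4H\lambda^2=1-\lambda\Delta/8.
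\end{align}
The pairs $(T_i,Y_i)$ are independent. Therefore $\EE e^{-\lambda Z(T^k)}\leq e^{-kf\lambda\Delta/8}$ and $\EE e^{\lambda Z(t^k)}\leq1$. By Markov's inequality, the true label is rejected with probability at most $e^{-kf\lambda\Delta/16}$. The same bound holds for the acceptance of any fixed label, and thus for each label in $\mathcal F$.

We continue with the $\gamma$th code from \eqref{eq:keys}, and pad with vacuum pulses to obtain all large blocklengths. For every $R<C_*$ this gives codes of rate at least $R$ with $k$ correlated pulses and
\begin{align}\label{eq:upper}
\limsup_{n\to\infty}\err\leq\Big(1+\frac{128P}E\Big)\exp\Big(-\frac{kf\Delta^2}{512H}\Big).
\end{align}
Letting $k$ grow sufficiently slowly with $n$ proves $C_Q\geq C_*$. The converse is part of property \eqref{p:bar}.
\end{proof}

\begin{proof}[Proof of property \eqref{p:log}]
The middle inequality of \eqref{eq:cost} holds because $\bar C>0$. Each class contains $\rho_{SR}^{(1)}$, and hence a herald. Choose the least $k$ for which the right side of \eqref{eq:upper} is at most $\epsilon/2$. Since $\ln(1/\epsilon)\geq1$, any herald in $\mathcal A$ gives the last inequality with
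\begin{align}\label{eq:kplus}
\kappa_+=\frac{512H}{f\Delta^2}\Big(2+\ln\Big(2+\frac{256P}E\Big)\Big).
\end{align}

\paragraph{Imitation}
An \emph{imitation rule} assigns to each pulse, plain or from $\mathcal A$, a random pair $(\tilde U,\tilde\sigma)$. Here $\tilde U$ has the same law as $U$, and $\tilde\sigma$ is a displaced thermal state of energy at most $P$. Let $\tilde J$ be a sample from $\mu_{\tilde\sigma}$. Take any two pulses, mark the variables of the second by a prime, and let these be independent of the variables of the first. The rule has \emph{defect} $\delta\in(0,1)$ if the laws of
\begin{align}\label{eq:triples}
(U,\tilde U',X+\tilde J')\qquad\text{and}\qquad(\tilde U,U',\tilde J+X')
\end{align}
agree when both pulses are plain, and have distance $\TV\leq\delta$ otherwise. We claim that every $(k,\mathcal A)$-code with $M\geq2$ then satisfies
\begin{align}\label{eq:lower}
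\err\geq\tfrac14(1-\delta)^{2k}.
\end{align}

Let the jammer run the encoder for a message $m'$. For each pulse that this encoder requests, the jammer draws $(\tilde U,\tilde\sigma)$, sends $\tilde\sigma$ and returns $\tilde U$ to the encoder. This is a random choice of a sequence in $\mathcal J^n$, made independently of the sender. Let $e(m|m')$ be the resulting error probability for the message $m$.

For $m\neq m'$, compare this experiment with the one in which $m'$ is sent and $m$ is imitated. In each step, record the result given to the encoder for $m$, the result given to the encoder for $m'$, and the output. As long as the records of the two experiments agree, the same two pulses are requested, and the next entries have the laws of \eqref{eq:triples}. We couple these entries maximally. Agreement is then kept with certainty if both pulses are plain, and with probability at least $1-\delta$ otherwise. The second case occurs at most $2k$ times in any run. By backward induction, the full records agree with probability at least $(1-\delta)^{2k}$.

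A common output cannot lie in both $D_m$ and $D_{m'}$, so $e(m|m')+e(m'|m)\geq(1-\delta)^{2k}$. Averaging over all pairs gives $\err\geq\frac{M-1}{2M}(1-\delta)^{2k}$, which proves \eqref{eq:lower}. For $\epsilon\leq\frac18$ we have $\ln\frac1{4\epsilon}\geq\frac13\ln\frac1\epsilon$. Hence the first inequality of \eqref{eq:cost} holds with
\begin{align}\label{eq:kminus}
\kappa_-=\frac1{-6\ln(1-\delta)},\qquad\text{and }\kappa_-\geq\frac1{12\delta}\text{ if }\delta\leq\tfrac12.
\end{align}

\paragraph{A Rule for All $P\geq E$}
Let $\tilde\sigma=\rho_R$, regardless of $\tilde U$. For plain pulses the laws of \eqref{eq:triples} agree. In general, their densities with respect to $\pi(du)\pi'(du')dy$ are $(\mu_{\rho_u}*\mu_{\rho_R'})(y)$ and $(\mu_{\rho_R}*\mu_{\rho'_{u'}})(y)$. Let $c>0$ be the minimum of the densities of $\mu_s$ on $[-2,2]$ over all $s\in\mathcal S$. For $|y|\leq1$, both convolutions are at least
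\begin{align}
c\,\mu_{\rho_u}([-1,1])\,\mu_{\rho'_{u'}}([-1,1]).
\end{align}
The integral of this expression over $u$, $u'$ and $|y|\leq1$ is at least $8c^3$. So the rule has defect $1-8c^3\in(0,1)$.
\end{proof}

\begin{proof}[Proof of property \eqref{p:exp}]
Let $P$ be large. Implied constants depend only on $E$. Since $\kappa_-\leq\kappa_+$ by \eqref{eq:cost}, it suffices to bound $\kappa_+$ from above and $\kappa_-$ from below.

\paragraph{Gaussian Heralds}
We evaluate the herald \eqref{eq:gaussherald}. Let $\phi$ be the standard normal density and $z=(B+\Delta)/\sqrt v$. The usual lower bound on the normal tail gives
\begin{align}
f\geq\frac{2z\phi(z)}{1+z^2},\qquad\EE[G^2|T\neq0]=v\Big(1+\frac{2z\phi(z)}f\Big)\leq(B+\Delta)^2+2v.
\end{align}
Moreover $(B+\Delta)^2\leq2P+3$ and $v\leq E+\frac12$. Thus $H=O(P)$. If $v$ stays bounded away from zero, \eqref{eq:kplus} yields
\begin{align}
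\ln\kappa_+\leq P/v+O(\ln P).
\end{align}
When the sender measures $\hat x$ on one mode, $v=\mathrm{Cov}(U,X)^2/\mathrm{Var}(U)$. For the TMSV with marginal $S_E(0)$, the covariance is $\sqrt{E(E+1)}$ and the variance is $E+\frac12$. So $1/v$ is the exponent claimed for $\mathcal Q_{\mathrm G}$. For the state \eqref{eq:split}, the covariance is $gE$ and the variance is $g^2E+\frac12$, so that
\begin{align}
\frac1v=\frac1E+\frac1{2g^2E^2}.
\end{align}
The choice $g=1$ gives the upper bound for $\mathcal Q_{\mathrm{split}}$, and $g=\sqrt P$ gives it for $\mathcal Q_{\mathrm{cl}}$.

\paragraph{A Non-Gaussian Herald}
Let $q=E/(E+1)$, so that $S_E(0)=(1-q)\sum_jq^j\proj j$ in the photon number basis. Put
\begin{align}
d=2\lceil\sqrt P\rceil,\qquad j_0=\Big\lceil\frac{(B+1)^2d^2}{2(d-1)^2}\Big\rceil,\qquad|\psi_\pm\rangle=\frac1{\sqrt d}\sum_{j=j_0}^{j_0+d-1}(\pm1)^j|j\rangle.
\end{align}
Then $j_0+d=P+O(\sqrt P)$, and
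\begin{align}
\pm\langle\psi_\pm|\hat x|\psi_\pm\rangle=\frac1d\sum_{j=j_0}^{j_0+d-2}\sqrt{2(j+1)}\geq B+1,\qquad\langle\psi_\pm|\hat x^2|\psi_\pm\rangle\leq2(j_0+d).
\end{align}
The two vectors are orthogonal because $d$ is even. Let $f=2(1-q)q^{j_0+d}$. On the span of the number states involved, the eigenvalues of $S_E(0)$ exceed $f/2$. With $\rho_{\pm1}=\proj{\psi_\pm}$, there is therefore a state $\rho_0$ such that
\begin{align}
S_E(0)=\tfrac f2\rho_1+\tfrac f2\rho_{-1}+(1-f)\rho_0.
\end{align}
For $t\in\{-1,0,1\}$, let $\chi_t$ be a pure state of $S$ with a smooth wave function supported in $(t-\frac12,t+\frac12)$. Consider
\begin{align}
\rho_{SR}=\tfrac f2\chi_1\otimes\rho_1+\tfrac f2\chi_{-1}\otimes\rho_{-1}+(1-f)\chi_0\otimes\rho_0,
\end{align}
and let $T$ be the homodyne result on $S$, rounded to the nearest integer. This is an $(f,1)$-herald with $H=O(P)$. By \eqref{eq:kplus}, $\ln\kappa_+\leq P\ln(1/q)+O(\sqrt P)$, as claimed for $\mathcal Q$.

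\paragraph{Imitation with Added Noise}
For the lower bounds, the jammer imitates all pulses with the same added noise $Z_V\sim\Nor(0,V)$, where $E+V\leq P$. A plain pulse $S_N(\alpha)$ is imitated by $S_{N+V}(\alpha)$, so that $\tilde J$ has exactly the law of $X+Z_V$. Suppose that each source in $\mathcal A$ has an imitation with
\begin{align}\label{eq:delta0}
\TV\big(\mathrm{law}(\tilde U,\tilde J),\ \mathrm{law}(U,X+Z_V)\big)\leq\delta_0.
\end{align}
Then the laws of both triples in \eqref{eq:triples} are within $\delta_0$ of the law of $(U,U',X+X'+Z_V)$. They equal it for plain pulses. So the defect is $2\delta_0$, and \eqref{eq:kminus} gives $\kappa_-\geq1/(24\delta_0)$ once $\delta_0\leq\frac14$.

\paragraph{Classical and Gaussian Sources}
For every source in one of the first three classes, we can write $X=G+W$, where $W\sim\Nor(0,v_1)$ is independent of $(U,G)$, $G\sim\Nor(a,v_0)$, and
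\begin{align}\label{eq:decomp}
v_1\leq E+\tfrac12,\qquad a^2/2+v_0\leq1/\theta.
\end{align}
To see this, let $\rho_R=S_N(\alpha)$ and $a=\sqrt2\,\Re\alpha$, so that $a^2/2+N\leq E$.
\begin{itemize}
\item For $\mathcal Q_{\mathrm{split}}$ take $G=\EE[X|U]$. Then $a=0$, and $v_0=1/\theta$ was computed above.
\item For $\mathcal Q_{\mathrm{cl}}$ take $G=\sqrt2\,\Re\zeta$ and $v_1=\frac12$. Since $X\sim\Nor(a,N+\frac12)$, characteristic functions show that $G\sim\Nor(a,N)$.
\item For $\mathcal Q_{\mathrm G}$ take $G=\EE[X|U]$. The states $\rho_u$ are Gaussian with a common covariance matrix. Their variance in the conjugate quadrature is at most that of $\rho_R$, and hence at most $E+\frac12$. The uncertainty relation gives $v_1\geq1/(4E+2)$. Since $v_0+v_1=N+\frac12$, we get $a^2/2+v_0\leq E+\frac12-\frac1{4E+2}=\frac{2E(E+1)}{2E+1}$.
\end{itemize}
Take $V=\frac12$ and $t=\sqrt{2P-2E-1}$. The jammer draws a copy $(\tilde U,\tilde G)$ of $(U,G)$. It sends $S_{v_1}(\tilde G/\sqrt2)$ if $|\tilde G|\leq t$, and the vacuum otherwise. The energy is at most $P$. In the first case, $\tilde J$ has the conditional law $\Nor(\tilde G,v_1+\frac12)$, which is that of $\tilde G+W+Z_V$. So the left side of \eqref{eq:delta0} is at most $\PP(|G|>t)$. By \eqref{eq:decomp}, for all real $\lambda$,
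\begin{align}
\ln\EE e^{\lambda G}\leq\lambda a-\frac{\lambda^2a^2}4+\frac{\lambda^2}{2\theta}\leq1+\frac{\lambda^2}{2\theta}.
\end{align}
Markov's inequality with $\lambda=\pm\theta t$ shows that we may take $\delta_0=2\exp(1-\theta(P-E-\frac12))$. Hence $\ln\kappa_-\geq\theta P-O(1)$.

\paragraph{Arbitrary Sources}
Take $V=\sqrt P$, and let $L$ be the largest integer with $(\sqrt E+\sqrt L)^2+V\leq P$. Then $L=P-O(\sqrt P)$. Let $\Pi$ project onto the photon numbers $0,\dots,L$, and put $\hat x_L=\Pi\hat x\Pi$. This is a self-adjoint operator on the full Fock space. Since $\|\Pi\hat a\Pi\|=\sqrt L$, its norm is at most $\sqrt{2L}$.

Consider a source with $\rho_R=S_N(\alpha)$, and put $a=\sqrt2\,\Re\alpha$. Let $\tau_u$ be the state $\rho_u$ displaced by $-\alpha$, so that $\int\tau_u\,\pi(du)=S_N(0)$. The jammer draws $\tilde U$ from $\pi$, and then draws a number $\Xi$ from the spectral distribution of $\hat x_L$ in the state $\tau_{\tilde U}$. This sampling is classical. The jammer sends
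\begin{align}
\tilde\sigma=S_{V-1/2}\big((a+\Xi)/\sqrt2\big),
\end{align}
whose energy is at most $P$ by the choice of $L$. Then $\tilde J$ is $a+\Xi$ plus independent noise of law $\Nor(0,V)$. By Lemma \ref{lem:trunc}, \eqref{eq:delta0} holds with
\begin{align}
\delta_0=\frac{r^{L+1}}{1-r},\qquad r=q\exp\Big(\frac2{q\sqrt P}\Big).
\end{align}
Since $\ln\delta_0=-P\ln(1/q)+O(\sqrt P)$, we obtain $\ln\kappa_-\geq P\ln(1+1/E)-O(\sqrt P)$.
\end{proof}

\section{Appendix}
The first lemma rests on two published results.
\begin{itemize}
\item \emph{Minimax theorem} \cite{fan}. Let $\mathcal V$ be compact, Hausdorff and convex, and let $\mathcal D$ be convex. If a real function $F(d,\nu)$ is concave in $d$, and convex and lower semicontinuous in $\nu$, then $\sup_d\min_\nu F=\min_\nu\sup_dF$.
\item \emph{Kemperman's theorem} \cite{kemperman}. Let $(W_s)$ be any family of probability measures on a common measurable space. If the supremum $C_0$ of the mutual information over finitely supported inputs is finite, then there is a probability measure $Q$ with $D(W_s\|Q)\leq C_0$ for all $s$.
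\end{itemize}

\begin{lemma}\label{lem:saddle}
The minimum in the definition of $C_*$ is attained, and the following hold.
\begin{enumerate}
\item[(a)] For $R<C_*$ there are $\delta>0$, a finitely supported $p$, and measurable functions $d_s:\mathbb R\to\mathbb R$ with finitely many values, such that for all $y\in\mathbb R$ and $\nu\in\mathcal V$
\begin{align}\label{eq:metric}
\sum_sp(s)e^{d_s(y)}\leq1,\qquad F(d,\nu):=\sum_sp(s)\int d_s(y)w_\nu(y|s)\,dy\geq R+2\delta.
\end{align}
\item[(b)] There are $\nu_*\in\mathcal V$ and a function $g_0\geq0$ with $\int g_0\leq1$ such that, for all $s\in\mathcal S$,
\begin{align}
\int w_{\nu_*}(y|s)\ln\frac{w_{\nu_*}(y|s)}{g_0(y)}\,dy\leq C_*.
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $p$. Let $\mathcal D$ be the convex set of families $(d_s)_{s\in\mathrm{supp}\,p}$ of bounded continuous functions that satisfy the first condition in \eqref{eq:metric}. On $\mathcal D\times\mathcal V$, the function $F$ is affine in each argument and weakly continuous in $\nu$. We have
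\begin{align}\label{eq:var}
I(p,\nu)=\sup_{d\in\mathcal D}F(d,\nu).
\end{align}
Indeed, $F\leq I$ is Gibbs' inequality for the conditional law of $s$ given $y$. For the other direction, let $\bar w=\sum_sp(s)w_\nu(\cdot|s)$ and $t\in(0,1)$. The densities $w_\nu(\cdot|s)$ are positive and continuous, and $w_\nu(\cdot|s)/\bar w\leq1/p(s)$. So $d_s=\ln(t+(1-t)w_\nu(\cdot|s)/\bar w)$ defines a member of $\mathcal D$. By concavity of the logarithm it has $F(d,\nu)\geq(1-t)I(p,\nu)$.

By \eqref{eq:var}, $I(p,\cdot)$ is convex and lower semicontinuous, so it attains its minimum on $\mathcal V$. For (a), choose $p$ and $\delta$ with $\min_\nu I(p,\nu)>R+3\delta$. The minimax theorem gives $d\in\mathcal D$ with $\min_\nu F(d,\nu)>R+3\delta$. Rounding each $d_s$ down to a multiple of $\delta$ yields \eqref{eq:metric}.

For (b), note that $I$ is concave in $p$. The minimax theorem gives $\nu_*$ with $\sup_pI(p,\nu_*)=C_*$. Apply Kemperman's theorem to $w_{\nu_*}$, and let $g_0$ be the density of the absolutely continuous part of $Q$.
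\end{proof}

The second lemma allows us to replace $\hat x$ by the bounded operator $\hat x_L$. Its bound holds for every decomposition of a thermal state.

\begin{lemma}\label{lem:trunc}
Let $q=E/(E+1)$, and let $V>0$ satisfy $r:=qe^{2/(qV)}<1$. Let $\int\tau_u\,\pi(du)=S_N(0)$ with $N\leq E$. Let $\mu_u$ and $\mu_u^L$ be the spectral distributions of $\hat x$ and $\hat x_L$ in the state $\tau_u$. Then
\begin{align}
\int\TV\big(\mu_u*\Nor(0,V),\ \mu_u^L*\Nor(0,V)\big)\,\pi(du)\leq\frac{r^{L+1}}{1-r}.
\end{align}
\end{lemma}
\begin{proof}
For $z\geq0$, the Cauchy--Schwarz inequality gives
\begin{align}\label{eq:series}
\sum_{j\geq0}\frac{z^{j/2}}{\sqrt{j!}}\leq\Big(\sum_{j\geq0}2^{-j}\Big)^{1/2}\Big(\sum_{j\geq0}\frac{(2z)^j}{j!}\Big)^{1/2}=\sqrt2\,e^z.
\end{align}
Let $\phi_V$ be the density of $\Nor(0,V)$, and let $\mathrm{He}_j$ be the Hermite polynomials with squared norm $j!$ under $\Nor(0,1)$. Their generating function reads
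\begin{align}
\phi_V(y-x)=\sum_{j\geq0}\frac{x^j}{j!\,V^{j/2}}\,\mathrm{He}_j(y/\sqrt V)\,\phi_V(y).
\end{align}
As a function of $y$, the $j$th term has $L^1$ norm at most $|x|^j/\sqrt{j!\,V^j}$. By \eqref{eq:series}, these norms sum to at most $\sqrt2e^{x^2/V}$. The assumption $r<1$ and $\ln(1/q)<1/E$ imply $V>2E+2$. So $e^{x^2/V}$ is integrable against $\int\mu_u\,\pi(du)=\Nor(0,N+\frac12)$, and hence against almost every $\mu_u$. It is integrable against $\mu_u^L$, which has bounded support. We may therefore integrate term by term, and obtain for almost every $u$
\begin{align}\label{eq:mm}
\TV\big(\mu_u*\Nor(0,V),\ \mu_u^L*\Nor(0,V)\big)\leq\frac12\sum_{j\geq1}\frac{|\Tr\,\tau_u(\hat x^j-\hat x_L^j)|}{\sqrt{j!\,V^j}}.
\end{align}

Almost every $\tau_u$ has finite photon number moments of all orders, so the traces can be expanded in the number basis. The diagonal entries of $S_N(0)$ satisfy $\langle l|S_N(0)|l\rangle\leq q^l$. Positivity of $\tau_u$ and the Cauchy--Schwarz inequality thus give
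\begin{align}\label{eq:entries}
\int|\langle l'|\tau_u|l\rangle|\,\pi(du)\leq q^{(l+l')/2}.
\end{align}
The entry $\langle l|\hat x^j|l'\rangle$ is a sum over paths from $l$ to $l'$ in $\{0,1,2,\dots\}$ with $j$ steps of size $\pm1$. A step between $i-1$ and $i$ contributes the factor $\sqrt{i/2}$. For $j\geq1$, the corresponding entry of $\hat x^j-\hat x_L^j$ is the sum over those paths whose maximum $h$ exceeds $L$.

A path is determined by its steps and its maximum, so at most $2^j$ paths have maximum $h$. Each of them has weight at most $(h/2)^{j/2}$. Its endpoints satisfy $(h-l)+(h-l')\leq j$. With \eqref{eq:entries} we get
\begin{align}
\int|\Tr\,\tau_u(\hat x^j-\hat x_L^j)|\,\pi(du)\leq\sum_{h>L}2^j\Big(\frac h2\Big)^{j/2}q^{h-j/2}=\sum_{h>L}q^h\Big(\frac{2h}q\Big)^{j/2}.
\end{align}
We insert this into the integral of \eqref{eq:mm} and apply \eqref{eq:series} with $z=2h/(qV)$. The result is at most $\sum_{h>L}q^he^{2h/(qV)}=r^{L+1}/(1-r)$.
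\end{proof}

\end{document}
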